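\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\title{Efficient learning of quantum states prepared with\\ many weak fermionic non-Gaussian gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
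Tomography of a many-body state is feasible only when the state has structure. Mele and Herasymenko showed that an $n$-mode fermionic state prepared by Gaussian gates and $t$ local non-Gaussian gates can be learned in time $\poly(n,2^t)$. We show that the number of non-Gaussian gates can be replaced by their total strength $s$, to which a weak gate contributes in proportion to its angle. Our algorithm measures one copy at a time and reaches trace distance $\eps$ in time $\poly(n,2^s,1/\eps)$, however many gates were used. Its number of copies is nearly quadratic in $n$. For states that a Gaussian unitary compresses to $t$ modes, it needs $\cO((n^2+2^t)/\eps^2+n^2\log n\log\log n)$ copies. The first term is optimal even for collective measurements, whereas the earlier bound scaled as $n^5/\eps^4$. The extension to weak gates cannot come from compression alone, because a state of strength $s$ may need $\Omega(s^2/\eps^2)$ non-Gaussian modes. We prove instead that it is weakly entangled across every cut of its natural orbitals. As an application, impurity dynamics with an arbitrary bath is efficiently learnable up to logarithmic times.
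\end{abstract}

\section*{Introduction}

A classical description of a generic $n$-qubit state has exponential size, so efficient tomography has to rely on a promise about the state. Matrix product states~\cite{Cramer} and fermionic Gaussian states~\cite{AG,BMEL} are two basic families for which the promise suffices. Gaussian states describe non-interacting fermions and, in the qubit picture, the outputs of matchgate circuits. It is natural to ask how much interaction can be added before they become hard to learn.

Mele and Herasymenko~\cite{MH} answered this in terms of the number $t$ of local non-Gaussian gates. They proved that a Gaussian unitary moves all the non-Gaussianity of such a \emph{$t$-doped} state onto $\cO(t)$ modes. They find this unitary from $\cO(n^5\eps^{-4}\log n)$ copies and then perform full tomography on those modes. The procedure is efficient for $t=\cO(\log n)$.

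A gate count treats a SWAP and a rotation by a tiny angle alike. It therefore says little about continuous evolution, which consists of infinitely many infinitesimal gates. Ref.~\cite{MH} points out this limitation and leaves open how to go beyond gate counting. This is the question we address:
\begin{quote}\centering
\emph{Is a fermionic state efficiently learnable whenever the total interaction that produced it is small, and how many copies are needed?}
\end{quote}

We assign to a circuit a \emph{non-Gaussian strength} $s$. For local gates, $s$ is the sum of the non-Gaussian angles up to a constant factor. Our main result, Theorem~\ref{th:main}, improves the learning theorem of Ref.~\cite{MH} in two ways.

First, every state of strength $s$ can be learned from single-copy measurements in time $\poly(n,2^s,1/\eps)$. A $t$-doped state has $s=\cO(t)$, but $s=\cO(\log n)$ also permits arbitrarily many non-Gaussian gates spread over all modes. On this larger class, compression followed by full tomography can cost $2^{\Omega(s^2/\eps^2)}$.

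Second, the number of copies needed to find the compressing unitary drops from $\cO(n^5\eps^{-4}\log n)$ to essentially $n^2/\eps^2$. For the $t$-compressible states studied in Ref.~\cite{MH}, this gives the optimal sample complexity $(n^2+2^t)/\eps^2$, up to an additive term $n^2\log n\log\log n$.

The intervening progress on sample complexity that we know of concerns Gaussian states, that is, $t=0$. Pure ones can be learned efficiently from $\tilde\cO(n^3/\eps^2)$ single copies~\cite{BMEL}. The optimal rate with collective measurements is $\Theta(n^2/\eps^2)$~\cite{Chen26}, and the measurement for pure states has an efficient implementation~\cite{PGM}. For mixed Gaussian states the single-copy rate is $\Theta(n^3/\eps^2)$~\cite{Rubin}. These guarantees use the fact that a Gaussian state is determined by its correlation matrix, which fails for $t>0$. The general learner of Ref.~\cite{Zhao} is sample-efficient on $t$-compressible states but takes exponential time in $n$. Efficient algorithms are also known for structured magic inputs under free evolution~\cite{Heo,Amidi}, which is a different promise from ours.

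Several of our ingredients have precedents. Bounding the sum of Schmidt coefficients by an interaction strength is the idea behind spectral small incremental entangling~\cite{Kim}. Orbital rotations are widely used to reduce entanglement in numerical work~\cite{Krumnow,Wu}, and Ref.~\cite{Tarabunga} relates natural occupations to non-Gaussian gate counts. Our last step is the sequential disentangling method of Ref.~\cite{Cramer}; see Ref.~\cite{Bakshi} for a robust version. Adaptive refinement of the measurement basis appears in Ref.~\cite{CHLLS} and, for Gaussian states, in Ref.~\cite{Rubin}. One of our two estimators is Low's number-conserving classical shadow~\cite{Low}. What we add is an entanglement bound that holds in a basis the learner can find, and a nearly quadratic procedure that finds the basis without assuming Gaussianity or a spectral gap.

The main text states the results and explains the ideas. Complete proofs are in the Supplementary Material (SM).

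\subsection*{Preliminaries}

We identify $n$ fermionic modes with $n$ qubits through the Majorana operators $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$. A unitary $G$ is Gaussian if $G^\dagger\gamma_\mu G=\sum_\nu O_{\mu\nu}\gamma_\nu$ with $O\in\mathrm O(2n)$. Every such $O$ can be implemented with $\cO(n^2)$ two-qubit gates. The pure Gaussian states are the states $G\ket{0^n}$. As in Ref.~\cite{MH}, a state is \emph{$t$-compressible} if it equals $G(\ket\phi\otimes\ket{0^{n-t}})$ for a Gaussian $G$ and a $t$-qubit state $\ket\phi$.

For $v\in\mathbb C^{2n}$ let $c(v)=2^{-1/2}\sum_\mu v_\mu\gamma_\mu$. Then $c(v)^\dagger=c(\bar v)$ and $\{c(u)^\dagger,c(v)\}=u^\dagger v$, so $\|c(v)\|\le\|v\|$. A bar denotes entrywise complex conjugation. The correlation matrix of a state is $C_{\mu\nu}=-\frac i2\ev{[\gamma_\mu,\gamma_\nu]}$. We mostly use $R=(I+iC)/2$, which satisfies
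\begin{equation}
u^\dagger Rv=\ev{c(u)^\dagger c(v)},\qquad 0\preceq R\preceq I,\qquad \bar R=I-R .
\end{equation}

A \emph{frame} is an orthonormal basis of $\mathbb C^{2n}$ of the form $f_1,\dots,f_n,\bar f_1,\dots,\bar f_n$. It defines annihilation operators $a_j=c(f_j)$ and a Gaussian unitary $G$ with $G^\dagger a_jG=(\gamma_{2j-1}+i\gamma_{2j})/2$. To work in a frame means to apply $G^\dagger$ to each copy.

By the normal form of real antisymmetric matrices, every Hermitian $R'$ with $\bar R'=I-R'$ is diagonalized by a frame. We order it so that the eigenvalues of $f_1,\dots,f_n$ are non-increasing and at most $1/2$. The eigenvalue of $\bar f_j$ is one minus that of $f_j$. For $R'=R$ we call this the \emph{natural frame}, and we call the eigenvalues $\frac12\ge\nu_1\ge\dots\ge\nu_n\ge0$ the \emph{natural occupations}. A $t$-compressible state has $\nu_j=0$ for $j>t$.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $\dtr$ for the trace distance. Throughout, $n\ge3$, $\eps\in(0,1]$ and $\delta\in(0,\frac12]$. Running time counts arithmetic operations and two-qubit gates.

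\subsection*{Structure of states with small non-Gaussian strength}

A gate $W$ is \emph{$\kappa$-local} if it is a polynomial in $\kappa$ Majorana operators. It need not preserve parity. Its \emph{angle} is $\theta=\min_\varphi\|e^{i\varphi}W-I\|\le 2$.

\begin{definition}[Non-Gaussian strength]\label{def:s}
The strength of a $\kappa$-local gate of angle $\theta$ is $s(W)=\log_2(1+2^\kappa\theta)$. The class $\cS(n,s)$ is the closure of the set of states
\[
G_LW_L\cdots G_1W_1G_0\ket{0^n}\qquad\text{with}\qquad\sum_{\ell=1}^L s(W_\ell)\le s .
\]
Here the $G_\ell$ are Gaussian, and $L$ and the localities of the $W_\ell$ are arbitrary.
\end{definition}

The class is invariant under Gaussian unitaries. Since $s(W)$ is concave and increasing in $\theta\in[0,2]$,
\begin{equation}\label{eq:sbounds}
\kappa\theta/2\le s(W)\le\min\{\kappa+2,\;2^{\kappa+1}\theta\}.
\end{equation}
Thus a state prepared with $t$ non-Gaussian $\kappa$-local gates lies in $\cS(n,(\kappa+2)t)$. A $t$-compressible state needs a single $2t$-local gate, so it lies in $\cS(n,2t+2)$.

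Let $\xi_k(\psi)$ be the sum of the Schmidt coefficients of $\ket\psi$ across the cut after qubit $k$. Let $C^{(k)}$ be the block of $C$ with rows $\mu\le2k$ and columns $\nu>2k$.

\begin{theorem}[Occupations and entanglement]\label{th:structure}
Every $\ket\psi\in\cS(n,s)$ satisfies the following.
\begin{enumerate}
\item[(a)] $\sum_j\sqrt{\nu_j}\le4s$. Consequently, $\sum_{j>m}\nu_j\le4s^2/m$ for all $m\ge1$.
\item[(b)] $\xi_k(\psi)\le16^s\exp\big(\frac14\|C^{(k)}(\psi)\|_1\big)$ for every cut $k$.
\end{enumerate}
In particular, $\xi_k\le16^s$ for all $k$ in the natural frame.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\ket g$ be the Gaussian state obtained by deleting all the $W_\ell$. The square roots of the occupations are singular values of the map $v\mapsto c(v)\ket\psi$. Up to a unitary, each gate perturbs this map by an operator of rank at most $\kappa$ and norm at most $2\theta$. This gives (a), and also $\|C(\psi)-C(g)\|_1\le16s$. In any frame, each gate multiplies $\xi_k$ by at most $2^{s(W)}$. Finally, $\xi_k(g)$ is controlled by $\|C^{(k)}(g)\|_1$, which is within $\cO(s)$ of $\|C^{(k)}(\psi)\|_1$. See SM~\ref{sm:structure}.
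\end{proof}

The learner does not know $\ket g$. What makes (b) useful is that it refers only to the correlation matrix of $\ket\psi$, which can be measured.

By (a), projecting the last $n-t$ natural modes on the vacuum gives a $t$-compressible state within trace distance $2s/\sqrt t$ of $\ket\psi$. This is the rate one would expect from randomly sparsifying the gates~\cite{CHKT}, and it cannot be improved.

\begin{proposition}[Compression alone is not enough]\label{prop:sharp}
For $s\ge1$ and $s^2\le t\le n/4$, some state in $\cS(n,s)$ has trace distance $\Omega(s/\sqrt t)$ from every $t$-compressible state.
\end{proposition}

For example, at $s=\log n$ and small constant error, $\Omega(\log^2n)$ modes must be kept. At $s=1$ and error a small multiple of $n^{-1/2}$, $\Omega(n)$ modes must be kept. Our algorithm runs in polynomial time in both cases.

\subsection*{Learning algorithm}

We first look for a frame in which all but $m$ modes are almost empty. We call the first $m$ modes the \emph{core} and the others the \emph{bath}. This step works for arbitrary states.

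\begin{theorem}[Finding a compressing frame]\label{th:frame}
Let $1\le m<n$ and $\eta_*\in(0,1]$. Let $\rho$ be a possibly mixed state with $\sum_{j>m}\nu_j\le\eta_*/2$. From
\[
\cO\Big(\Big(\frac{n^2+m^9}{\eta_*}+n^2\log n\log\log n\Big)\log\frac1\delta\Big)
\]
single-copy measurements, and in $\poly(n)$ time per copy, one can find a frame that satisfies $\sum_{j>m}\ev{a_j^\dagger a_j}\le\eta_*$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof sketch]
We repeatedly halve an upper bound $\eta$ on the bath population. The expensive quantities are the $\cO(n^2)$ pairing amplitudes $\ev{a_ia_j}$ in the bath. We order the bath modes at random and drop the Jordan--Wigner strings, so that many amplitudes can be read from the same single-qubit measurements. A string covering a fraction $p$ of the bath contains about $p\eta$ particles, so the bias is small when $p\ll1/\eta$. The remaining entries of $R$ are estimated with errors that shrink with the occupations involved, which removes the need for a spectral gap. Apart from terms involving the core, a round costs about $n^2(1+1/\eta)$ copies. See SM~\ref{sm:frame}.
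\end{proof}

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Learning a state of non-Gaussian strength $s$}\\[2pt]
\textbf{Input:} $s\ge1$, $\eps$, $\delta$, and copies of $\ket\psi\in\cS(n,s)$.
\begin{enumerate}\itemsep0pt
\item Set $m=\min\{n,\lceil32s^2/\eps^2\rceil\}$. If $m<n$, find a frame by Theorem~\ref{th:frame} with $\eta_*=\eps^2/4$.
\item Estimate the correlation matrix of the core to trace-norm error $1$. Change the core vectors of the frame so that the estimate is in normal form. Let $G$ be the Gaussian unitary of the resulting frame.
\item Apply $G^\dagger$ to further copies, measure the bath, and keep the copies with outcome $0^{n-m}$.
\item Learn the core of these copies to trace distance $\eps/2$ by sequential disentangling (Lemma~\ref{le:mps}), obtaining $\ket{\hat\phi}$.
\end{enumerate}
\textbf{Output:} A circuit for $\ket{\hat\psi}=G(\ket{\hat\phi}\otimes\ket{0^{n-m}})$.
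}}
\medskip

For a $t$-compressible state we take $m=\max\{t,1\}$, omit step 2, and use ordinary pure-state tomography in step 4.

\begin{theorem}[Main learning guarantee]\label{th:main}
In each of the following cases, an algorithm using $N$ single-copy measurements outputs a circuit for a state $\ket{\hat\psi}$ such that $\dtr(\hat\psi,\psi)\le\eps$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\ket\psi\in\cS(n,s)$, the time is $\poly(n,2^s,1/\eps,\log(1/\delta))$ and
\[
N=\cO\Big(\Big(\frac{n^2}{\eps^2}+n^2\log n\log\log n+\poly(2^s,1/\eps)\Big)\log\frac1\delta\Big).
\]
\item[(b)] If $\ket\psi$ is $t$-compressible, the time is $\poly(n,2^t,1/\eps,\log(1/\delta))$ and
\[
N=\cO\Big(\Big(\frac{n^2+2^t}{\eps^2}+n^2\log n\log\log n\Big)\log\frac1\delta\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Theorem~\ref{th:structure}(a) provides the promise needed in step 1. After that step, the correlations between core and bath have trace norm $\cO(\sqrt{m\eta_*})=\cO(s)$. After step 2, the same holds across every cut of the core. Theorem~\ref{th:structure}(b) then gives $\xi_k\le2^{\cO(s)}$, so step 4 is efficient. See SM~\ref{sm:tomography}.
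\end{proof}

\subsection*{Sample and time complexity lower bounds}

The $t$-compressible states include all pure Gaussian states and all pure $t$-qubit states. For $\eps$ below a constant, learning these families takes $\Omega(n^2/\eps^2)$~\cite{Chen26} and $\Omega(2^t/\eps^2)$~\cite{SSW} copies respectively, even with collective measurements. At constant confidence, Theorem~\ref{th:main}(b) is therefore optimal up to a constant whenever $\eps^{-2}\ge\log n\log\log n$. For larger $\eps$ it loses at most a factor $\cO(\log n\log\log n)$.

Ref.~\cite{MH} shows that no polynomial-time algorithm outputs an efficiently preparable approximation of every state doped with $\omega(\log n\cdot\mathrm{polyloglog}\,n)$ gates of locality $4$, assuming that RingLWE has no subexponential quantum algorithm. Each such gate has strength at most $6$. Under that assumption, the efficient range $s=\cO(\log n)$ of Theorem~\ref{th:main}(a) is best possible up to $\mathrm{polyloglog}\,n$ factors.

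\subsection*{States of small strength in many-body physics}

\begin{corollary}[Interacting dynamics]\label{cor:dyn}
Let $H(\tau)=H_{\rm free}(\tau)+\sum_xV_x(\tau)$ have piecewise continuous Hermitian terms, with $H_{\rm free}$ quadratic and each $V_x$ supported on at most $\kappa$ fixed Majorana operators. Put $J=\int_0^T\sum_x\|V_x(\tau)\|\,d\tau$. A pure Gaussian state evolved for time $T$ lies in $\cS(n,2^{\kappa+1}J)$. Hence
\begin{equation}\label{eq:imp}
\Big(\sum_{j>t}\nu_j\Big)^{1/2}\le\frac{2^{\kappa+2}J}{\sqrt t}\qquad\text{for all }t\ge1,
\end{equation}
and for constant $\kappa$ and $\delta$ the state can be learned in time $\poly(n,2^J,1/\eps)$.
\end{corollary}

\begin{proof}
The evolution is a limit of Trotter circuits. Their non-Gaussian gates are $\exp(-i\int V_x\,d\tau)$, with the integral taken over a time slice. The angles of these gates sum to at most $J$. Apply Eq.~\eqref{eq:sbounds} and Theorems~\ref{th:structure} and~\ref{th:main}.
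\end{proof}

An impurity model has a single interaction term of constant norm, so $J=\cO(T)$ and its dynamics is learnable up to $T=\cO(\log n)$. The bath may have any geometry, bandwidth and time dependence. Ref.~\cite{MH} observed numerically that, for $t=4$, the left side of Eq.~\eqref{eq:imp} stays small for a time that does not shrink with $n$, even on an expander graph, and asked for a proof. Eq.~\eqref{eq:imp} provides one. The corollary also covers a Hubbard model on any graph with on-site interaction $U$, provided that $n|U|T=\cO(\log n)$.

\subsection*{Conclusions}

The cost of learning an interacting fermionic state is controlled by the total strength of its interactions, regardless of how they are divided into gates. The dependence on the number of modes is nearly that of a Gaussian state.

Three points remain open. We do not know whether the additive term $n^2\log n\log\log n$ can be removed. The polynomial in $2^s$ and $1/\eps$ in Theorem~\ref{th:main}(a) has large degree, and we have not determined the optimal one. Finally, we use qubit measurements that do not preserve fermionic parity, and a version native to fermionic hardware would be useful.

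\clearpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminaries}

We use three known results.

\begin{lemma}[Matrix Bernstein inequality~\cite{Tropp}]\label{le:bern}
Let $M$ be a random Hermitian $d\times d$ matrix with $\|M\|\le b$ and $\|\E M^2\|\le v$. The mean of $\cO((v/\zeta^2+b/\zeta)\log(2d/\delta))$ or more independent samples is within $\zeta$ of $\E M$ in operator norm, with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Operator-norm tomography~\cite{GKKT}]\label{le:tom}
Let $\sigma$ be a $d$-dimensional state and $\zeta\le\frac12$. Measuring $\cO((d+\log(1/\delta))/\zeta^2)$ copies in independent Haar-random bases gives a Hermitian $\hat\sigma$ with $\|\hat\sigma-\sigma\|\le\zeta$, with probability at least $1-\delta$. This takes $\poly(d)$ time per copy.
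\end{lemma}

If $\sigma$ is pure, the top eigenvector $v$ of $\hat\sigma$ is within trace distance $2\zeta$ of $\sigma$. Indeed, its eigenvalue is at least $1-\zeta$ and $\|(I-\sigma)\hat\sigma v\|\le\zeta$.

\begin{lemma}[Marginals of Gaussian states; see~\cite{Bravyi}]\label{le:gauss}
Let $\ket g$ be a pure Gaussian state. Then $C(g)$ is orthogonal and $R(g)$ is a projector of rank $n$. If the top-left $2k\times2k$ block of $C(g)$ has eigenvalues $\pm i\lambda_1,\dots,\pm i\lambda_k$, the state of the first $k$ qubits is unitarily equivalent to $\bigotimes_{j\le k}(I+\lambda_jZ)/2$.
\end{lemma}

We also need an elementary tail bound. For $x_1\ge x_2\ge\dots\ge0$ and $m\ge1$,
\begin{equation}\label{eq:tail}
\sum_{j>m}x_j^2\le\frac1m\Big(\sum_{j\le m}x_j\Big)\Big(\sum_{j>m}x_j\Big)\le\frac1{4m}\Big(\sum_jx_j\Big)^2 .
\end{equation}

By Ky Fan's principle, the minimum of $\Tr(QR)$ over orthogonal projectors $Q$ of rank $n-m$ is $\sum_{j>m}\nu_j$.

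Every postselection below succeeds with probability at least $3/4$. By the Chernoff bound, $\cO(N+\log(1/\delta))$ attempts then yield $N$ successes with probability at least $1-\delta$. We include this overhead without further comment.

\section{Structure of states with small non-Gaussian strength}\label{sm:structure}

The inequalities in Theorem~\ref{th:structure} are preserved under limits, so it is enough to consider finite circuits. Moving all Gaussian gates to the right gives, up to a phase,
\[
\ket\psi=\tilde W_L\cdots\tilde W_1\ket g,\qquad\ket g=G_L\cdots G_0\ket{0^n},
\]
where $\tilde W_\ell$ is a Gaussian conjugate of $W_\ell$.

Write $\gamma(u)=\sqrt2\,c(u)$. Each $W=\tilde W_\ell$ is a polynomial in $\gamma(u_1),\dots,\gamma(u_\kappa)$ for some real orthonormal vectors $u_1,\dots,u_\kappa$. We choose its phase so that $\|W-I\|=\theta$, and write $s(W)=s(W_\ell)$.

\subsection{Decay of the natural occupations}

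For a unit vector $\ket\phi$, define the linear map $A_\phi:v\mapsto c(v)\ket\phi$ on $\mathbb C^{2n}$. It satisfies $A_\phi^\dagger A_\phi=R(\phi)$, so $\|A_\phi\|\le1$.

\begin{lemma}[Trace-norm stability]\label{le:stab}
There is a unitary $U$ such that $E=A_\psi-UA_g$ has $\|E\|_1\le4s$. Moreover, $\|C(\psi)-C(g)\|_1\le16s$.
\end{lemma}

\begin{proof}
Fix a gate $W$ and let $W'=Z^{\otimes n}WZ^{\otimes n}$. This is the same polynomial with each $\gamma(u_r)$ replaced by $-\gamma(u_r)$. It is unitary, and $\|W'-I\|=\theta$. For any $\ket\phi$,
\[
(A_{W\phi}-W'A_\phi)v=\big(c(v)(W-I)-(W'-I)c(v)\big)\ket\phi ,
\]
so this map has norm at most $2\theta$.

If $v$ is orthogonal to all $u_r$, then $c(v)$ anticommutes with all $\gamma(u_r)$, and $c(v)W=W'c(v)$. The map therefore has rank at most $\kappa$. By Eq.~\eqref{eq:sbounds}, its trace norm is at most $2\kappa\theta\le4s(W)$. Telescoping over the gates proves the first claim, with $U=\tilde W_L'\cdots\tilde W_1'$.

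For the second claim, note that $R(\psi)-R(g)=A_\psi^\dagger E+E^\dagger UA_g$ has trace norm at most $8s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}(a)]
Order the $2n$ singular values of $A_\psi$ decreasingly. The $(n+j)$-th is $\sqrt{\nu_j}$. Since $UA_g$ has rank $n$, Weyl's inequality bounds it by the $j$-th singular value of $E$. Hence $\sum_j\sqrt{\nu_j}\le\|E\|_1\le4s$. The tail bound follows from Eq.~\eqref{eq:tail}.
\end{proof}

\subsection{Entanglement across a cut}

\begin{proof}[Proof of Theorem~\ref{th:structure}(b)]
The function $\xi_k$ is the trace norm of a vector reshaped into a $2^k\times2^{n-k}$ matrix. It is therefore a norm, and a product operator $M_1\otimes M_2$ multiplies it by at most $\|M_1\|\|M_2\|$.

\emph{The gates.} Split a real unit vector as $u=u'+u''$, where $u'$ is its part on the first $2k$ coordinates. Then $\gamma(u')$ has the form $M_1\otimes I$ and $\gamma(u'')$ has the form $Z^{\otimes k}\otimes M_2$. Their norms are $\|u'\|$ and $\|u''\|$. So $\gamma(u)$ multiplies $\xi_k$ by at most $\|u'\|+\|u''\|\le\sqrt2$.

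Expand $W-I=\sum_{S\subseteq[\kappa]}w_S\prod_{r\in S}\gamma(u_r)$. The monomials are orthonormal for the normalized trace, so $\sum_S|w_S|^2\le\theta^2$. By Cauchy--Schwarz, $W$ multiplies $\xi_k$ by at most
\[
1+\sum_S|w_S|\,2^{|S|/2}\le1+3^{\kappa/2}\theta\le2^{s(W)} .
\]
It follows that $\xi_k(\psi)\le2^s\xi_k(g)$.

\emph{The Gaussian state.} Let $C'$ be the top-left $2k\times 2k$ block of $C(g)$, with eigenvalues $\pm i\lambda_j$. Orthogonality of $C(g)$ gives $C^{(k)}(g)C^{(k)}(g)^T=I-C'C'^T$. Hence $\|C^{(k)}(g)\|_1=2\sum_j(1-\lambda_j^2)^{1/2}$. By Lemma~\ref{le:gauss},
\[
\xi_k(g)=\prod_{j\le k}\Big(\sqrt{\tfrac{1+\lambda_j}2}+\sqrt{\tfrac{1-\lambda_j}2}\Big)
=\prod_{j\le k}\Big(1+\sqrt{1-\lambda_j^2}\Big)^{1/2}\le e^{\|C^{(k)}(g)\|_1/4}.
\]

\emph{Comparison.} Let $M=C(\psi)-C(g)$ and $\Sigma=I_{2k}\oplus(-I_{2n-2k})$. The matrix $(M-\Sigma M\Sigma)/2$ consists of the two off-diagonal blocks of the antisymmetric matrix $M$. Its trace norm equals $2\|M^{(k)}\|_1$ and is at most $\|M\|_1\le16s$. Thus $\|C^{(k)}(g)\|_1\le\|C^{(k)}(\psi)\|_1+8s$. The claim follows because $2e^2<16$.
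\end{proof}

\subsection{States that need many non-Gaussian modes}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\vartheta=s/(32t)$. Apply $\exp(i\vartheta\gamma_1\gamma_3\gamma_5\gamma_7)$ and its translates to $t$ disjoint blocks of four modes. By Eq.~\eqref{eq:sbounds}, the resulting state
\[
\ket\psi=(\cos\vartheta\ket{0000}+i\sin\vartheta\ket{1111})^{\otimes t}\otimes\ket{0^{n-4t}}
\]
lies in $\cS(n,s)$. The standard frame $\{f_j,\bar f_j\}$ is natural for it, with $4t$ occupations equal to $\sin^2\vartheta$ and the rest zero. Put $\mu=t\sin^2\vartheta=\Theta(s^2/t)$, and note that $\mu\le1$. The number operator $\cN=\sum_ja_j^\dagger a_j$ has $\ev\cN=4\mu$ and $\ev{\cN^2}\le32\mu$. All expectations in this proof refer to $\ket\psi$.

A $t$-compressible state $\ket\varphi$ is annihilated by $n-t$ annihilation operators $b_k=c(g_k)$ of some frame. Let $\cN'=\sum_kb_k^\dagger b_k$ and $\ell=\ev{\cN'}$. Ky Fan's principle gives $\ell\ge3\mu$.

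Split $g_k=g_k^++g_k^-$ along the spans of the $f_j$ and of the $\bar f_j$, and let $\beta=\sum_k\|g_k^-\|^2$. Since $R\succeq\frac12\sum_j\bar f_j\bar f_j^\dagger$, we have $\beta\le2\ell$. Since $\sum_kg_k^+g_k^{+\dagger}\preceq I$, we also have
\begin{equation}\label{eq:Nprime}
\cN'\preceq2\sum_kc(g_k^+)^\dagger c(g_k^+)+2\beta I\preceq2\cN+2\beta I .
\end{equation}

Now use $a_jb_k=\{a_j,b_k\}-b_ka_j$, where the anticommutators are scalars whose squared moduli sum to $\beta$. With Eq.~\eqref{eq:Nprime} this gives
\[
\sum_{j,k}\|a_jb_k\ket\psi\|^2\le2\beta+2\sum_j\ev{a_j^\dagger\cN'a_j}\le2\beta+4\ev{\cN^2}+4\beta\ev\cN\le80\ell .
\]
The identity $\cN'^2=\cN'+\sum_kb_k^\dagger\cN'b_k$ and Eq.~\eqref{eq:Nprime} then yield
\[
\ev{\cN'^2}\le\ell+2\beta\ell+160\ell\le161\ell+4\ell^2 .
\]

Finally, $\cN'\ket\varphi=0$ implies
\[
\ell=\bra\psi(I-\ket\varphi\bra\varphi)\cN'\ket\psi\le\dtr(\psi,\varphi)\,\ev{\cN'^2}^{1/2}.
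\]
Therefore $\dtr(\psi,\varphi)^2\ge\ell/(161+4\ell)\ge3\mu/173$.
\end{proof}

\section{Finding a compressing frame}\label{sm:frame}

In this section the state is arbitrary and may be mixed.

\subsection{Two measurement subroutines}

The first estimator is the one-body case of the shadows of Ref.~\cite{Low}. We need its error in terms of the particle number.

\begin{lemma}[Number-conserving correlations]\label{le:D}
Let $b_1,\dots,b_d$ be annihilation operators of a known frame. Let $D_{kl}=\ev{b_k^\dagger b_l}$, and suppose $\Tr D\le\tau$. Then $\cO((\tau/\zeta^2+1/\zeta)\,d\log(2d/\delta))$ or more single-copy measurements give a Hermitian $\hat D$ with $\|\hat D-D\|\le\zeta$, with probability at least $1-\delta$. The estimator does not depend on $\tau$ or $\zeta$.
\end{lemma}

\begin{proof}
Draw a Haar-random orthonormal basis $u_1,\dots,u_d$ of $\mathbb C^d$. Measure the occupations $y_k\in\{0,1\}$ of the modes $\sum_l(u_k)_lb_l$, and set $\Pi=\sum_ky_ku_ku_k^\dagger$. Given the basis, $y_k$ has mean $u_k^\dagger Du_k$. The second moment of a Haar-random vector therefore gives
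\[
\E\Pi=\frac{D+(\Tr D)I}{d+1},\qquad\E\Tr\Pi=\Tr D .
\]
So $M=(d+1)\Pi-(\Tr\Pi)I$ has mean $D$. Since $\Pi$ is a projector, $\|M\|\le d$ and $M^2\preceq(d+1)^2\Pi+d(\Tr\Pi)I$. Hence $\|\E M^2\|\le5d\tau$, and Lemma~\ref{le:bern} applies.
\end{proof}

\begin{lemma}[Pairing correlations from a random ordering]\label{le:F}
Fix a constant $\alpha>0$ and a frame in which $\cN=\sum_{j>m}a_j^\dagger a_j$ has $\ev\cN\le\eta$. Let $F_{ij}=\ev{a_ia_j}$ for $i,j>m$. Then $\cO(n^2(1+1/\eta)\log(1/\delta))$ single-copy measurements give an antisymmetric $\hat F$ with $\|\hat F-F\|_2\le\alpha\sqrt\eta$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
\emph{The measurement.} Draw independent uniform labels $x_j\in[0,1]$ for $j>m$. Reorder the bath modes by increasing label, which is a Gaussian operation. Measure each bath qubit in the $X$ or $Y$ basis, chosen independently and uniformly. For the qubit that holds mode $j$, let $z_j$ be the outcome if $X$ was measured, and $i$ times the outcome if $Y$ was measured.

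Let $p=\min\{\frac12,\alpha^2/(72\eta)\}$ and $p'=\Pr[|x_i-x_j|\le p]=2p-p^2\ge p$. The estimate from one copy is the antisymmetric matrix
\[
M_{ij}=\frac1{p'}\,\mathbf 1[|x_i-x_j|\le p]\,\operatorname{sgn}(x_i-x_j)\,z_iz_j .
\]
It satisfies $\E\|M\|_2^2\le n^2/p$.

\emph{The mean.} Let $\sigma=(X+iY)/2=\ket0\bra1$, and fix $i\ne j$. Given the labels, the mean of $z_iz_j$ is the expectation of $\sigma\otimes\sigma$ on the two qubits. For positions $k<l$, the product of the Jordan--Wigner annihilators at $k$ and $l$ is $-\sigma_kZ_{k+1}\cdots Z_{l-1}\sigma_l$. Hence
\[
\operatorname{sgn}(x_i-x_j)\,\E[z_iz_j\mid x]=\Big\langle\prod_{r:\ x_r\text{ between }x_i,x_j}(I-2a_r^\dagger a_r)\;a_ia_j\Big\rangle .
\]
Given $x_i$ and $x_j$, each other label lies between them independently with probability $y=|x_i-x_j|$. The product thus averages to $\prod_{r\ne i,j}(I-2y\,a_r^\dagger a_r)$. Modes $i$ and $j$ are empty on the range of $a_ia_j$, so this operator acts there as $(1-2y)^{\cN}$. We obtain
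\[
\E M_{ij}=\ev{h(\cN)\,a_ia_j},\qquad h(k)=\E\big[(1-2y)^k\,\big|\,y\le p\big].
\]
The function $h$ does not depend on $i,j$. For integers $k\ge0$ it satisfies $0\le1-h(k)\le\min\{1,2pk\}$. Therefore $(I-h(\cN))^2\preceq2p\,\cN$.

\emph{The bias.} Take any matrix $K$ with $\|K\|_2=1$, and let $B=\sum_{i,j}K_{ij}a_ia_j$. Write $K_{\cdot j}$ for the $j$-th column of $K$. For every vector $\ket\phi$,
\[
\|B\ket\phi\|\le\sum_j\|K_{\cdot j}\|\,\|a_j\ket\phi\|\le\bra\phi\cN\ket\phi^{1/2},
\]
so $B^\dagger B\preceq\cN$. By Cauchy--Schwarz, $|\ev{(I-h(\cN))B}|\le\sqrt{2p\eta}\sqrt\eta$. Maximizing over $K$ gives $\|\E M-F\|_2\le\alpha\sqrt\eta/6$.

\emph{The number of copies.} Average $\lceil144n^2/(p\alpha^2\eta)\rceil=\cO(n^2(1+1/\eta))$ samples. By Markov's inequality, the average is within $\alpha\sqrt\eta/6$ of $\E M$ with probability at least $3/4$. It is then within $\varrho=\alpha\sqrt\eta/3$ of $F$.

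Form $\cO(\log(1/\delta))$ independent averages. With probability at least $1-\delta$, more than half of them are within $\varrho$ of $F$. Output one that is within $2\varrho$ of more than half of the averages. Such an average exists, and it is within $3\varrho$ of $F$.
\end{proof}

\subsection{Halving the bath population}

Given a frame, let $P=\sum_{j>m}f_jf_j^\dagger$ and $P_c=I-P-\bar P$. The bath population is $\Tr(PR)$. The \emph{core vectors} are the $2m$ vectors $f_j,\bar f_j$ with $j\le m$. For a parameter $\eta>0$ we give them the weights
\[
w_{f_j}=\min\{1,\ f_j^\dagger Rf_j+\eta\},\qquad w_{\bar f_j}=1 .
\]
The weights appear only in the analysis.

\begin{definition}[Good frame]
A frame is $\eta$-good if $\Tr(PR)\le\eta$ and $w_e\,ee^\dagger\preceq6(R+\eta I)$ for every core vector $e$.
\end{definition}

The second condition expresses that the core vectors behave like eigenvectors of $R$ at resolution $\eta$. Every frame is $\eta$-good when $\eta\ge n$.

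\begin{lemma}[One round]\label{le:round}
Suppose that $\sum_{j>m}\nu_j\le\eta/4$ and that an $\eta$-good frame is known. With probability at least $1-\delta$, an $(\eta/2)$-good frame can be found from
\[
\cO\Big((1+1/\eta)(n^2+nm^4\log n)\log\frac1\delta+n\eta\log\frac n\delta\Big)
\]
single-copy measurements.
\end{lemma}

\begin{proof}
Set $\alpha=1/1200$, $\beta=\alpha m^{-3/2}$ and $\lambda=\min\{1,\eta/m\}$.

\emph{Step 1: estimating $R$.} In the basis of the known frame,
\[
R=\begin{pmatrix}D&F^\dagger\\F&I-D^T\end{pmatrix},\qquad D_{ij}=\ev{a_i^\dagger a_j},\quad F_{ij}=\ev{a_ia_j}.
\]
Substituting a Hermitian $\hat D$ and an antisymmetric $\hat F$ defines a Hermitian $\hat R$ that, in the standard coordinates, satisfies $\overline{\hat R}=I-\hat R$.

Exchanging $f_j$ with $\bar f_j$ gives another frame. Hence Lemma~\ref{le:D} estimates the principal submatrix of $R$ on any set of frame vectors that contains no conjugate pair. We make the following estimates.
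\begin{enumerate}
\item[(i)] The bath block of $D$, to operator-norm error $\alpha\lambda$, by Lemma~\ref{le:D}.
\item[(ii)] The bath block of $F$, to Hilbert--Schmidt error $\alpha\sqrt\eta$, by Lemma~\ref{le:F}.
\item[(iii)] The submatrices on $\{e,f_{m+1},\dots,f_n\}$ for each core vector $e$, and on $\{f_i,f_j\}$ and $\{\bar f_i,f_j\}$ for $i<j\le m$, by Lemma~\ref{le:D}. Each is estimated to operator-norm error $\zeta=\beta\sqrt{\eta w}$, where $w$ is the largest weight of a core vector in the set.
\end{enumerate}
We take all entries of $\hat D$ and $\hat F$ outside the bath blocks from (iii). Each of the three parts is allowed failure probability $\delta/3$.

Part (i) has $\tau=\eta$ and costs $\cO(n(1+\eta+m^2/\eta)\log(n/\delta))$ copies.

In (iii), the trace of a submatrix of the first kind is at most $e^\dagger Re+\eta\le w(1+\eta)$. That of a pair is at most $2w$. Also $w\ge\min\{1,\eta\}$. So in every case $\tau/\zeta^2+1/\zeta=\cO(m^3(1+1/\eta))$, and this bound does not involve the unknown weights. The sizes of the sets sum to $\cO(nm)$. Part (iii) therefore costs $\cO(nm^4(1+1/\eta)\log(n/\delta))$ copies. Adding (ii) gives the stated total.

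The new frame is the one that diagonalizes $\hat R$. From now on, assume that all estimates succeed.

\emph{Step 2: decomposing the error.} Let $\Delta=\hat R-R$, so that $\bar\Delta=-\Delta$. For core vectors $e,e'$, part (iii) gives
\[
\|P\Delta e\|\le\beta\sqrt{\eta w_e},\qquad\|\bar P\Delta e\|=\|P\Delta\bar e\|\le\beta\sqrt\eta,\qquad|e'^\dagger\Delta e|\le\beta\sqrt{\eta\max\{w_e,w_{e'}\}} .
\]
The last bound is immediate when $e=f_i$ and $e'=f_j$. In all other cases the maximum equals $1$, and the entry is zero or has the same modulus as an error in (iii).

Order the core vectors by non-increasing weight, and define
\[
E=\bar P\Delta(P+P_c),\qquad z_e=P\Delta e+\tfrac12(e^\dagger\Delta e)\,e+\sum_{e'\text{ after }e}(e'^\dagger\Delta e)\,e' .
\]
Then
\begin{equation}\label{eq:split}
\Delta=(P\Delta P+\bar P\Delta\bar P)+(E+E^\dagger)+\sum_e(z_ee^\dagger+ez_e^\dagger).
\end{equation}
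Here $\|P\Delta P\|=\|\bar P\Delta\bar P\|\le\alpha\lambda$, and
\[
\|E\|_2^2\le\alpha^2\eta+2m\beta^2\eta\le3\alpha^2\eta,\qquad\|z_e\|^2\le(2m+1)\beta^2\eta w_e\le\frac{3\alpha^2\eta w_e}{m^2}.
\]

\emph{Step 3: a relative error bound.} For Hermitian $M$ with $\|M\|\le1$, put $q=q(M)=\Tr(MRM)+\eta$. We claim that
\begin{equation}\label{eq:key}
|\Tr(M\Delta)|\le q(M)/40
\end{equation}
in two cases: when $M=vv^\dagger$ for a unit vector $v$, and when $M=Q-P$ for an orthogonal projector $Q$ of rank $n-m$.

We use two consequences of goodness. First, $R^2\preceq R$ gives $\|\bar P(I-R)\|_2=\|PR\|_2\le\sqrt\eta$, and so
\begin{equation}\label{eq:Pbar}
\|\bar PM\|_2\le\|RM\|_2+\|\bar P(I-R)\|_2\le\sqrt{\Tr(MRM)}+\sqrt\eta\le\sqrt{2q}.
\end{equation}
Second, for every core vector $e$,
\[
w_e\|Me\|^2=\|M\,w_eee^\dagger M\|\le6\|M(R+\eta I)M\|\le6q .
\]

The second term of Eq.~\eqref{eq:split} therefore contributes to $|\Tr(M\Delta)|$ at most
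\[
2\|\bar PM\|_2\|E\|_2\le2\sqrt6\,\alpha\sqrt{\eta q}\le5\alpha q .
\]
The third term contributes at most
\[
2\sum_e\|z_e\|\,\|Me\|\le4\sqrt{18}\,\alpha\sqrt{\eta q}\le17\alpha q .
\]
The first term contributes at most $\alpha\lambda(\|PMP\|_1+\|\bar PM\bar P\|_1)$. For $M=vv^\dagger$ this is at most $\alpha\lambda\le\alpha q$. For $M=Q-P$, Eq.~\eqref{eq:Pbar} and $\Tr Q=\Tr P$ give
\begin{align*}
\|\bar PM\bar P\|_1&=\Tr(\bar PQ)=\|\bar PM\|_2^2\le2q,\\
\|PMP\|_1&=\Tr P-\Tr(PQ)=\Tr(P_cQ)+\Tr(\bar PQ)\le2m+2q .
\end{align*}
In this case the first term contributes at most $\alpha\lambda(2m+4q)\le\alpha(2\eta+4q)\le6\alpha q$. The total is at most $28\alpha q\le q/40$, which proves Eq.~\eqref{eq:key}.

\emph{Step 4: the new bath population.} The projector $P'$ of the new frame minimizes $\Tr(Q\hat R)$ among projectors of rank $n-m$. Let $P_*$ minimize $\Tr(QR)$. Put $\ell'=\Tr(P'R)$ and $\ell_*=\Tr(P_*R)\le\eta/4$. The triangle inequality for $\|R^{1/2}(Q-P)\|_2$ gives $q(Q-P)\le2\Tr(QR)+3\eta$. Hence
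\[
\ell'-\ell_*\le\Tr((P_*-P)\Delta)-\Tr((P'-P)\Delta)\le\frac{2\ell_*+2\ell'+6\eta}{40}.
\]
This gives $38\ell'\le42\ell_*+6\eta\le16.5\,\eta$, so $\ell'\le\eta/2$.

\emph{Step 5: the new core vectors.} Eq.~\eqref{eq:key} for $M=vv^\dagger$ implies
\begin{equation}\label{eq:sand}
\tfrac12(R+\eta I)\preceq\hat R+\eta I\preceq\tfrac32(R+\eta I).
\end{equation}
Let $e$ be a new core vector, with $\hat Re=\hat re$, and let $w'_e$ be its weight at parameter $\eta/2$. We have $w'_e\le2(\hat r+\eta)$. For $e=f'_j$ this follows from the left inequality in Eq.~\eqref{eq:sand}. For $e=\bar f'_j$ it follows from $\hat r\ge\frac12$. Since $e$ is an eigenvector of the positive matrix $\hat R+\eta I$,
\[
w'_e\,ee^\dagger\preceq2(\hat R+\eta I)\preceq3(R+\eta I)\preceq6\big(R+\tfrac\eta2I\big).
\]
The new frame is therefore $(\eta/2)$-good.
\end{proof}

\subsection{Iterating the rounds}

\begin{proof}[Proof of Theorem~\ref{th:frame}]
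Let $\eta_k=2^k\eta_*$, and choose $K$ with $n\le\eta_K<2n$. The standard frame is $\eta_K$-good. Apply Lemma~\ref{le:round} for $k=K,\dots,1$, with parameter $\eta_k$ and failure probability $\delta/(2k^2)$. Its hypothesis holds because $\eta_*/2\le\eta_k/4$. The final frame is $\eta_*$-good with probability at least $1-\delta$.

Put $\Lambda=\log n\log\log n+1/\eta_*$. Since $K=\cO(\log n+\log(1/\eta_*))$,
\[
\sum_{k=1}^K(1+1/\eta_k)\log(2k)=\cO(K\log(2K)+1/\eta_*)=\cO(\Lambda).
\]
Also $\sum_k\eta_k\le4n$. The number of copies is therefore $\cO((n^2+nm^4\log n)\Lambda\log(1/\delta))$.

If $m^4\log n\le n$, the term $n^2$ dominates. Otherwise $n<m^4\log n$, which forces $\log n=\cO(\log(2m))$. In that case $nm^4\Lambda\log n=\cO(m^8\log^4(2m)/\eta_*)=\cO(m^9/\eta_*)$. This proves the stated bound.

Each copy requires one Gaussian unitary, single-qubit measurements and $\poly(n)$ arithmetic operations.
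\end{proof}

\section{Tomography algorithm}\label{sm:tomography}

\subsection{Learning a weakly entangled core}

The following procedure is that of Ref.~\cite{Cramer}. We analyze it under a bound on $\xi_k$ in place of a bound on the Schmidt rank.

\begin{lemma}[Sequential disentangling]\label{le:mps}
Let $\ket\phi$ be an $m$-qubit state with $\xi_k(\phi)\le\xi$ for all $k\le m$. With $\poly(m,\xi,1/\eps)\log(1/\delta)$ single-copy measurements and time, one can find a circuit for a state within trace distance $\eps$ of $\ket\phi$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\chi=2^h$ be the least power of two with $\chi\ge2m\xi^2/\eps^2$, and let $\zeta=\eps^2/(16m\chi)$. If $m\le h$, apply Lemma~\ref{le:tom} directly.

Otherwise, set $\ket{\phi_h}=\ket\phi$ and proceed for $k=h+1,\dots,m$. At the start of step $k$, the unnormalized vector $\ket{\phi_{k-1}}$ lives on qubits $k-h,\dots,m$. Let $\sigma_k$ be its reduced operator on the $h+1$ qubits $k-h,\dots,k$. Use Lemma~\ref{le:tom} to estimate $\sigma_k/\Tr\sigma_k$ to error $\zeta$. Choose a unitary $U_k$ on these qubits that maps the span of the top $\chi$ eigenvectors of the estimate to $\ket0\otimes\mathbb C^\chi$. Define
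\[
\ket{\phi_k}=\bra0_{k-h}\,U_k\ket{\phi_{k-1}} .
\]

The vector $\ket{\phi_{k-1}}$ arises from $\ket\phi$ by a contraction on the first $k-1$ qubits. Hence $\Tr\sqrt{\sigma_k}\le\xi_k(\phi)\le\xi$. By Eq.~\eqref{eq:tail}, the eigenvalues of $\sigma_k$ beyond the largest $\chi$ sum to at most $\xi^2/(4\chi)$. Using the estimated eigenvectors loses at most a further $2\chi\zeta$. Thus
\[
\|\phi_{k-1}\|^2-\|\phi_k\|^2\le\frac{\xi^2}{4\chi}+2\chi\zeta\le\frac{\eps^2}{4m}.
\]
By induction, $\|\phi_k\|^2\ge1-\eps^2/4\ge3/4$ for all $k$. The normalized copies needed at each step can therefore be obtained by postselection.

With $U=U_m\cdots U_{h+1}$ we have $\ket{\phi_m}=(\bra{0^{m-h}}\otimes I)U\ket\phi$. So the state $U^\dagger(\ket{0^{m-h}}\otimes\ket{\phi_m})/\|\phi_m\|$ has overlap $\|\phi_m\|$ with $\ket\phi$, and is within trace distance $\eps/2$ of it. It remains to learn the $h$-qubit state $\ket{\phi_m}/\|\phi_m\|$ to trace distance $\eps/2$, by Lemma~\ref{le:tom}.

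There are at most $m+1$ calls to Lemma~\ref{le:tom}, each in dimension at most $2\chi$. We allow each of them failure probability $\delta/(m+1)$, including its postselection. Each $U_k$ can be compiled into $\poly(\chi)$ gates.
\end{proof}

\subsection{Correctness of the full algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We may assume $s\ge1$. Allow each step of Algorithm~1 failure probability $\delta/4$, and assume that all steps succeed.

\emph{Step 1.} If $m<n$, Theorem~\ref{th:structure}(a) gives $\sum_{j>m}\nu_j\le4s^2/m\le\eps^2/8=\eta_*/2$. Theorem~\ref{th:frame} then yields a frame with $\Tr(PR)\le\eta_*$. If $m=n$, this holds trivially in the standard frame. In both cases $m\eta_*\le9s^2$.

\emph{Step 2.} Each off-diagonal entry of the core block of $C$ is the expectation of a Pauli operator. By Hoeffding's inequality, $\cO(m^6\log(2m/\delta))$ copies estimate all of them to error $(2m)^{-2}$. The trace-norm error is then at most $1$. Changing the core vectors leaves $P$ unchanged.

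From now on, $C$ and $R$ refer to $\ket{\psi'}=G^\dagger\ket\psi$, which lies in $\cS(n,s)$, and $P,P_c$ refer to the standard frame. The core block of $C$ is within trace distance $1$ of a direct sum of $2\times2$ blocks, in the sense that their difference has trace norm at most $1$. Therefore
\[
\|C^{(k)}\|_1\le1+\|C^{(m)}\|_1\qquad\text{for }k\le m .
\]
The block $C^{(m)}$ equals $-2iP_cR(P+\bar P)$, and $P_cR\bar P=-\overline{P_cRP}$. Hence
\[
\|C^{(m)}\|_2^2=8\|P_cRP\|_2^2\le8\Tr(PR)\le8\eta_* .
\]
Its rank is at most $2m$, so $\|C^{(m)}\|_1\le4\sqrt{m\eta_*}\le12s$. Theorem~\ref{th:structure}(b) now gives $\xi_k(\psi')\le16^se^{3s+1/4}$ for all $k\le m$.

\emph{Step 3.} The bath is found non-empty with probability at most $\Tr(PR)\le\eps^2/4$. The postselected core state $\ket\phi$ therefore satisfies
\[
\dtr\big(\ket{\psi'},\ket\phi\otimes\ket{0^{n-m}}\big)\le\eps/2 .
\]
For $k\le m$, projecting the bath acts on one side of the cut and cannot increase $\xi_k$. Normalizing multiplies $\xi_k$ by at most $2/\sqrt3$. Thus $\xi_k(\phi)\le2^{9s+1}$.

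\emph{Step 4.} Lemma~\ref{le:mps} with $\xi=2^{9s+1}$ and accuracy $\eps/2$ returns $\ket{\hat\phi}$. The triangle inequality gives $\dtr(\hat\psi,\psi)\le\eps$.

Since $m=\cO(s^2/\eps^2)$, steps 2--4 use $\poly(2^s,1/\eps)\log(1/\delta)$ copies. The term $m^9/\eta_*$ in Theorem~\ref{th:frame} is also $\poly(s,1/\eps)$. The other terms of that theorem give the stated sample complexity. Every step runs in time polynomial in $n$, $2^s$, $1/\eps$ and $\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
If $t=n$, use Lemma~\ref{le:tom}. Otherwise let $m=\max\{t,1\}$, so that $\sum_{j>m}\nu_j=0$. Apply Theorem~\ref{th:frame} with $\eta_*=\eps^2/4$. As in step 3 above, postselecting the bath on the vacuum changes the state by at most $\eps/2$ in trace distance and leaves a pure $m$-qubit state. Lemma~\ref{le:tom} learns that state to trace distance $\eps/2$ from $\cO((2^m+\log(1/\delta))/\eps^2)$ copies, in $\poly(2^m)$ time per copy. Since $m^9=\cO(2^t)$, the total is as claimed.
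\end{proof}

\end{document}
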